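# Gradient-Free Minimax Optimization Without Tracking the Maximizer: Sublinear Query Complexity and Quasi-Analyticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order methods for nonconvex-strongly-concave minimax problems return only the minimizing variable $x\in\mathbb R^{d_1}$. They nevertheless track the maximizer $y\in\mathbb R^{d_2}$, at a query cost linear in $d_2$. We determine when this cost can be avoided. Suppose that the $j$-th derivative of the gradient with respect to $y$ is bounded by $M_j$, where $M_j/j!$ is log-convex. If $\sum_j M_{j-1}/M_j=\infty$, which is the Denjoy–Carleman condition for quasi-analyticity, then $\mathcal O(d_1+d_1^{\gamma}d_2^{1-\gamma})$ stochastic function values suffice to find an $\epsilon$-stationary point, for some dimension-free $\gamma>0$. If the series converges, then at small fixed accuracy every algorithm needs $d_2/2$ values, even without noise. For objectives quadratic in $y$, with condition number $\kappa$, we determine the exponent up to a universal factor: for small $\epsilon$ and large $d_2/d_1$, the complexity is $d_2(d_1/d_2)^{\Theta(1/(\sqrt\kappa\log(1/\epsilon)))}$. The lower bounds hold for all adaptive randomized algorithms.

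## 1 Introduction

Robust learning against a black-box system leads to problems of the form

$$\min_{x\in\mathbb R^{d_1}}\Big\{\Phi(x)\triangleq\max_{y\in\mathbb R^{d_2}}f(x,y)\Big\},\qquad f(x,y)=\mathbb E[F(x,y;\xi)],\tag{1}$$

where only values of $F$ are available. We consider the case in which $f$ is strongly concave in $y$ and possibly nonconvex in $x$. Xu et al. (2020) proposed ZO-VRGDA for this problem. It finds an $\epsilon$-stationary point of $\Phi$ with $\mathcal O((d_1+d_2)\kappa^3\epsilon^{-3})$ queries.

The two dimensions enter this bound symmetrically, although the output lies in $\mathbb R^{d_1}$. The factor $d_2$ pays for an initialization and an inner loop that keep $y$ close to the maximizer $y^*(x)$. Such tracking requires $\Omega(d_2)$ queries even for quadratics. However, (1) does not ask for $y^*(x)$, and the adversary may have far more variables than the learner. This leads to the following question.

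- *Can a stationary point of $\Phi$ be found with $o(d_2)$ function values, too few to locate a single best response of the adversary?*

We show that the answer is governed by a classical criterion from real analysis.

**Table 1.** Dependence of the query complexity on the dimensions, for large $d_2/d_1$ and with all other parameters fixed. Both $k$ and $r$ are $\Theta(\sqrt\kappa\log(1/\epsilon))$.

| Result | Regularity in $y$ | Queries |
|---|---|---|
| Wang et al. (2020), Xu et al. (2020) | Lipschitz gradient | $\mathcal O(d_2)$ |
| Theorem 1(a) | quasi-analytic | $\mathcal O(d_1^\gamma d_2^{1-\gamma})$ |
| Theorem 1(b) | not quasi-analytic | $\Omega(d_2)$ |
| Theorem 2 | quadratic | $\mathcal O(d_1^{1/k}d_2^{1-1/k})$ |
| Theorem 3 | quadratic | $\Omega(d_1^{1/(r+1)}d_2^{1-1/(r+1)})$ |

### 1.1 Main Contributions

We propose a zeroth-order noise-extrapolated gradient descent ascent algorithm, ZO-NEGDA. Its inner loop runs gradient ascent with so much noise that $o(d_2)$ queries suffice to simulate it, and then extrapolates to zero noise. On every quasi-analytic class, including analytic ones, it saves a power of $d_2/d_1$. To our knowledge, this is the first bound for (1) that is sublinear in $d_2$ with dimension-free Euclidean constants. No sparsity or spectral decay is assumed.

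We show that quasi-analyticity is also necessary. On every other class in the scale, and hence under the standard assumptions alone, linear dependence on $d_2$ is optimal.

For objectives quadratic in $y$, we give an explicit algorithm and a lower bound whose savings in the exponent agree up to a universal factor.

These results concern the dimensions. The other factors are large, and the gain appears only when $d_2/d_1$ is very large.

### 1.2 Related Work

For *nonconvex-strongly-concave minimax optimization*, the zeroth-order bounds of Wang et al. (2020) and Xu et al. (2020) are linear in $d_1+d_2$. Huang et al. (2022) state a bound with the factor $(d_1+d_2)^{3/4}$, but treat the variance of the zeroth-order estimator as a constant. Under our assumptions that variance grows with the dimension. Zhang et al. (2026) give tight first-order lower bounds in $\kappa$ and $\epsilon$, which do not address the dimension cost of function values.

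For *exact function values*, Dorn et al. (2026) prove lower bounds for convex-concave problems with unequal dimensions. Their bounds that retain the full inner dimension concern the gap of a returned pair $(\hat x,\hat y)$. Their bound for the outer objective scales with $\min\{d_1,d_2\}$, and they leave the sharp dependence for highly asymmetric blocks open. They also obtain an upper bound free of $d_2$ for bilinear games with a global saddle point.

The closest work is on *sublinear estimation*. Kong and Valiant (2018) estimate the optimal loss of linear regression from about $d^{1-1/k}$ samples, using a polynomial of degree about $k$ to approximate the inverse covariance. They also treat a Gaussian logistic model and prove lower bounds for independent samples. Theorem 2 is a minimax counterpart of their upper bound and rests on the same polynomial idea. Theorem 1 covers general nonlinear objectives, and Theorem 3 allows adaptive queries. Both need different arguments.

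Several tools have earlier sources. Adding noise and extrapolating it away is the principle of SIMEX (Cook and Stefanski, 1994). Our quadratic hard instance combines the tridiagonal function of Nesterov (2004) with a hidden chain reminiscent of Forrelation (Aaronson and Ambainis, 2015). Its analysis uses truncated likelihood ratios in the spirit of Simchowitz et al. (2018).

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of matrices and multilinear maps, and $\|\cdot\|_F$ for the Frobenius norm. A *constant* may depend on the parameters $\ell,\mu,\sigma,\Delta,G,\epsilon,M$ below, but not on $d_1$, $d_2$ or the instance.

## 2 Preliminaries

### 2.1 Zeroth-order Gradient Estimator

For fixed $x$, write $g(y)=\nabla_yf(x,y)$ and $h(y)=\nabla_xf(x,y)$. We use the Gaussian estimator of Nesterov and Spokoiny (2017). Draw fresh samples $\xi_i$ and directions $\omega_i\sim N(0,I_{d_2})$ for $i\le m$, and set

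$$a_i=\frac{F(x,y+\tau\omega_i;\xi_i)-F(x,y;\xi_i)}{\tau},\qquad \hat g_m(y)=\frac1m\sum_{i=1}^ma_i\omega_i,\qquad \nu=\frac{\sqrt{d_2}}m\|a\|.\tag{2}$$

The estimator $\hat h_m(y)$ is defined in the same way by perturbing $x$. Each estimator costs $2m$ queries.

### 2.2 Technical Assumptions

Assumptions 1–4 follow Xu et al. (2020). We make the size of the initial gradient explicit, and we do not need concave components.

**Assumption 1.** $\Phi(0)-\inf\Phi\le\Delta$ and $\|\nabla f(0,0)\|\le G$, where $\Delta,G>0$.

**Assumption 2.** Each $F(\cdot;\xi)$ is continuously differentiable, and $\mathbb E\|\nabla F(z;\xi)-\nabla F(z';\xi)\|^2\le\ell^2\|z-z'\|^2$.

**Assumption 3.** Each $f(x,\cdot)$ is $\mu$-strongly concave.

**Assumption 4.** $\mathbb E\nabla F=\nabla f$ and $\mathbb E\|\nabla F-\nabla f\|^2\le\sigma^2$ everywhere.

Put $\kappa=\ell/\mu$ and $L=(1+\kappa)\ell$. Then $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$, and this map is $L$-Lipschitz (Lin et al., 2020).

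A *weight sequence* is a positive sequence $M=(M_j)_{j\ge0}$ such that $M_0=1$ and $\bar M_j\triangleq M_j/j!$ is log-convex.

**Definition 1.** The class $\mathcal F_M$ consists of the instances satisfying Assumptions 1–4 for which $\nabla f(x,\cdot)$ is infinitely differentiable and

$$\|D_y^j\nabla f(x,y)\|\le M_j\qquad\text{for all }x,y\text{ and }j\ge2.$$

The class $\mathcal F_{\rm quad}$ consists of those for which these derivatives vanish. It lies in every $\mathcal F_M$.

The additional regularity is required of $f$ only, and not of the components $F$.

**Definition 2.** $\mathsf Q(\mathcal F)$ is the smallest query budget with which some algorithm returns $\hat x$ satisfying $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$ on every instance of $\mathcal F$ with dimensions $d_1,d_2$. Algorithms may be randomized and adaptive, and they receive exact values of $F$ at arbitrary points.

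## 3 ZO-NEGDA: Zeroth-Order Noise Extrapolation Algorithm

Set

$$\alpha=\frac{\epsilon}{2L},\qquad T=\Big\lceil\frac{8L\Delta}{\epsilon^2}\Big\rceil,\qquad \bar G=G+\frac{4\ell\Delta}{\epsilon}.$$

**Algorithm 1: ZO-NEGDA**

1. Set $x_0=0$.
2. For $p=0,\dots,T-1$, compute $v_p$ at $x_p$ by Algorithm 2 or 3, and set $x_{p+1}=x_p-\alpha v_p/\|v_p\|$, with $0/0=0$.
3. Return a uniformly random element of $\{x_0,\dots,x_{T-1}\}$.

**Algorithm 2: ZO-Extrapolate** (parameters $J,k,m,\theta,w_0,\dots,w_k$)

1. For each $t\in\{0,\theta,\dots,k\theta\}$, start from $y_0=0$. For $j=0,\dots,J-1$, compute $\hat g_m(y_j)$ and $\nu_j$ by (2), draw $Z_j''\sim N(0,I/d_2)$, and set
$$\rho_j=\sqrt{\big((1-t)^2-t^2\nu_j^2/\ell^2\big)_+},\qquad y_{j+1}=y_j+\frac t\ell\hat g_m(y_j)+\rho_jZ_j''.$$
Record $v(t)=\hat h_m(y_J)$.
2. Return the projection of $\sum_iw_iv(i\theta)$ onto the ball of radius $2\kappa\bar G$ about $0$.

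**Algorithm 3: ZO-Chebyshev** (for $\mathcal F_{\rm quad}$; parameters $k,m,m'$)

1. Start from $y_0=0$. For $j=1,\dots,k$, set
$$y_j=y_{j-1}+\beta_j\hat g_m(y_{j-1}),\qquad \beta_j^{-1}=\frac{\ell+\mu}2+\frac{\ell-\mu}2\cos\frac{(2j-1)\pi}{2k}.$$
2. Return $\hat h_{m'}(y_k)$.

(a) The outer loop keeps no estimate of $y^*(x_p)$. Its normalized steps confine the iterates to a ball of constant radius.

(b) In ZO-Extrapolate, the observable quantity $\nu_j$ measures the noise already present in $\hat g_m$. The added term raises the total noise to the prescribed level $1-t$. The dynamics then depend, up to a small error, only on $f$ and $t$.

(c) ZO-Chebyshev uses full stepsizes with $m\ll d_2$, so its iterates can diverge geometrically. Their error is spread over $d_2$ directions, of which $h$ sees at most $d_1$.

## 4 Convergence Analysis of ZO-NEGDA

### 4.1 Main Results

Our first theorem characterizes when the linear cost can be avoided. In all upper bounds, the smoothing parameter $\tau>0$ is taken sufficiently small, depending on the dimensions.

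**Theorem 1.** *Let $M$ be a weight sequence.*

*(a) Suppose $\sum_jM_{j-1}/M_j=\infty$. For every $\epsilon>0$ there are constants $C$ and $\gamma\in(0,1)$ such that Algorithms 1 and 2 give*

$$\mathsf Q(\mathcal F_M)\le C\big(d_1+d_1^\gamma d_2^{1-\gamma}\big)\qquad\text{for all }d_1,d_2.$$

*(b) Suppose $\sum_jM_{j-1}/M_j<\infty$ and $\kappa\ge8$. There are $\epsilon_0=\epsilon_0(\ell,\Delta,G,M)>0$ and a universal $d_0$ such that*

$$\mathsf Q(\mathcal F_M)\ge d_2/2\qquad\text{for all }\epsilon\le\epsilon_0,\ d_1\ge1,\ d_2\ge d_0,$$

*even when $\sigma=0$.*

Part (a) includes the analytic classes $M_j=\rho^jj!$. These contain, for example, quadratically regularized sums of logistic terms whose data matrix has bounded spectral norm. For $M_j=j!\prod_{i=1}^j\log^\beta(e+i)$ with $\beta\ge0$, sublinear complexity is possible at every accuracy exactly when $\beta\le1$.

The exponent and the weights in part (a) come from a compactness argument. For quadratics, the exponent and the batch sizes are explicit.

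**Theorem 2.** *Let $S=\bar G+\sigma+\epsilon$ and*

$$k=\Big\lceil\sqrt\kappa\log\frac{30\kappa S}\epsilon\Big\rceil,\qquad m=\big\lceil30\kappa^2d_1^{1/k}d_2^{1-1/k}\big\rceil,\qquad m'=\Big\lceil\frac{1200\kappa^2S^2d_1}{\epsilon^2}\Big\rceil.$$

*If $d_2\ge(30\kappa^2)^kd_1$, then Algorithms 1 and 3 achieve $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$ on $\mathcal F_{\rm quad}$ with $2T(km+m')$ queries. In all dimensions,*

$$\mathsf Q(\mathcal F_{\rm quad})=\mathcal O\big(d_1+d_1^{1/k}d_2^{1-1/k}\big).$$

The next result shows that a bound of this form is necessary.

**Theorem 3.** *Let $\kappa\ge16$ and $\epsilon\le\sqrt{\ell\Delta}/160$. Let $r\ge1$ be an integer with*

$$6(2r+1)\le\sqrt\kappa\log\frac G{1250\kappa\epsilon}.\tag{3}$$

*There are constants $c,C>0$ such that, for $d_2\ge Cd_1$ and even when $\sigma=0$,*

$$\mathsf Q(\mathcal F_{\rm quad})\ge c\,d_1^{1/(r+1)}d_2^{1-1/(r+1)}.$$

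Put $\Lambda=\sqrt\kappa\log(1/\epsilon)$. As $\epsilon\to0$, we have $k\sim2\Lambda$, and the largest admissible $r$ satisfies $r\sim\Lambda/12$. Absorbing constants into the exponents gives the following.

**Corollary 1.** *Let $\kappa\ge16$. For every sufficiently small $\epsilon$, once $d_2/d_1$ exceeds a constant,*

$$d_2\Big(\frac{d_1}{d_2}\Big)^{13/\Lambda}\le\mathsf Q(\mathcal F_{\rm quad})\le d_2\Big(\frac{d_1}{d_2}\Big)^{1/(3\Lambda)}.$$

Since $\mathcal F_{\rm quad}\subset\mathcal F_M$, the exponent $\gamma$ in Theorem 1(a) must tend to zero with $\epsilon$ when $\kappa\ge16$.

### 4.2 Outline of Technical Proof

The proof of Theorem 1(a) has three steps.

**Step 1.** We introduce an ideal ascent process with stepsize $t/\ell$ and Gaussian noise of size $1-t$. The value of $h$ at its last iterate concentrates, within $\sqrt{d_1/d_2}$, around a curve $\phi(t)$. This curve inherits the regularity $M$, and $\phi(1)\approx\nabla\Phi(x)$.

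**Step 2.** The estimator (2) equals the gradient plus isotropic Gaussian noise, up to a dimension-free error $\mathcal O(m^{-1/2})$. Hence $m\asymp t^2d_2$ queries per step simulate the ideal process at $t$.

**Step 3.** By quasi-analyticity, finitely many derivatives of $\phi$ at $0$, say those of order at most $k$, determine $\phi(1)$ to the required accuracy. Estimating them on a grid of spacing $\theta$ amplifies errors by $\theta^{-k}$. Balancing $\theta^{-k}\sqrt{d_1/m}\asymp1$ with $m\asymp\theta^2d_2$ gives $\gamma=1/(k+1)$.

For Theorem 1(b), we hide a compactly supported perturbation at the maximizer. For Theorem 3, we pass the solution through a chain of $2r$ hidden Gaussian matrices. The signal collected by $m$ queries shrinks by a factor $\mathcal O(m/d_2)$ at each link from the ends of the chain toward its middle.

## 5 Conclusion

A stationary point of a black-box minimax problem can be cheaper to find than a single best response. Among the classes $\mathcal F_M$, this happens at every accuracy exactly in the quasi-analytic case. Two quantitative questions remain open: the sharp exponent for nonquadratic analytic classes, and the best dependence of the prefactor on $\kappa$ and $\epsilon$.

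# Supplementary Materials

## A Technical Lemmas

### A.1 Preliminary Lemmas

We use the following classical facts. For the first two, see Hörmander (1990, Theorems 1.3.8 and 1.3.5). For the last, see Vershynin (2012, Corollary 5.35).

- **(F1) Denjoy–Carleman.** Let $M$ be a weight sequence with $\sum M_{j-1}/M_j=\infty$. Suppose $|\phi^{(n)}|\le A^{n+1}M_n$ on an interval for all $n\ge0$. If $\phi$ and all its derivatives vanish at one point, then $\phi\equiv0$.
- **(F2)** If $a_0\ge a_1\ge\dots>0$ is summable, there is a smooth $u$ supported in $[0,\sum a_i]$ with $\int u=1$ and $|u^{(i)}|\le2^i/(a_0\cdots a_i)$.
- **(F3)** A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. It exceeds its mean by $\sqrt{2u}$ with probability at most $e^{-u}$.
- **(F4)** For $n\ge N$, the singular values of an $n\times N$ standard Gaussian matrix lie within $\sqrt N+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$.

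We also use *padding*. Adding coordinates $y'$ and the term $-\frac\mu2\|y'\|^2$ preserves $\Phi$ and each class, so $\mathsf Q$ is nondecreasing in $d_2$. It therefore suffices to prove the upper bounds when $d_2/d_1$ exceeds a constant. The remaining cases cost $\mathcal O(d_1)$.

By $\tau=0$ we mean that exact directional derivatives of $F$ replace the difference quotients.

**Lemma 1.** *Suppose that, with $\tau=0$, the output $v$ of Algorithm 2 or 3 satisfies $\mathbb E\|v-\nabla\Phi(x)\|\le\epsilon/5$ for all instances of a class and all $\|x\|\le4\Delta/\epsilon$. Then for all sufficiently small $\tau>0$, Algorithm 1 achieves $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$ on that class.*

*Proof.* Couple the runs with parameters $\tau$ and $0$ by using the same randomness. Assumption 2 and Minkowski's inequality give

$$\big(\mathbb E_\xi|a_i^\tau(y)-a_i^0(y')|^2\big)^{1/2}\le\ell\|\omega_i\|\big(\|y-y'\|+\tau\|\omega_i\|\big),$$

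and likewise for directions in $x$. So the expected differences in $\hat g$, $\hat h$ and $\nu$ are at most a dimension-dependent multiple of $\|y-y'\|+\tau$. Also $|\rho-\rho'|\le\sqrt{2|\nu-\nu'|/\ell}$. Induction over the finitely many steps gives $\mathbb E\|v^\tau-v^0\|\to0$, uniformly over instances and $x$. For small $\tau$, the error is thus at most $\epsilon/4$.

The iterates satisfy $\|x_p\|\le\alpha(T-1)\le4\Delta/\epsilon$ for $p<T$. Smoothness gives

$$\Phi(x_{p+1})\le\Phi(x_p)-\alpha\|\nabla\Phi(x_p)\|+2\alpha\|v_p-\nabla\Phi(x_p)\|+L\alpha^2/2.$$

Summing yields $\mathbb E\|\nabla\Phi(\hat x)\|\le\Delta/(\alpha T)+\epsilon/2+L\alpha/2\le\epsilon$. ∎

In the upper bounds we henceforth take $\tau=0$ and fix $\|x\|\le4\Delta/\epsilon$. Then

$$\|\nabla f(x,0)\|\le\bar G,\qquad\|y^*(x)\|\le\bar G/\mu,\qquad\|\nabla\Phi(x)\|\le2\kappa\bar G.\tag{4}$$

**Lemma 2.** *Let $g_i\in\mathbb R^d$ be i.i.d. with mean $g$ and $\mathbb E\|g_i\|^2\le S^2$. Let $\omega_i$ be independent standard Gaussian vectors, and put $a_i=\langle g_i,\omega_i\rangle$, $\hat g=\frac1m\sum_{i\le m}a_i\omega_i$ and $\nu=\sqrt d\|a\|/m$.*

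*(i) $\mathbb E\hat g=g$, $\operatorname{Cov}\hat g\preceq3S^2I/m$ and $\mathbb E\nu^2\le dS^2/m$.*

*(ii) On an extended probability space, $\hat g=g+\nu Z'+e$, where $Z'\sim N(0,I/d)$ is independent of $a$ and $\mathbb E\|e\|^2\le4S^2/m$.*

*Proof.* Part (i) follows from $\mathbb E[a_i\omega_i\mid g_i]=g_i$, $\mathbb E[a_i^2\mid g_i]=\|g_i\|^2$ and

$$\mathbb E[a_i^2\omega_i\omega_i^\top\mid g_i]=\|g_i\|^2I+2g_ig_i^\top.$$

For (ii), write $g_i=\|g_i\|u_i$ with $\|u_i\|=1$, and let $\gamma_i=\langle u_i,\omega_i\rangle$. Draw fresh $\gamma_i'\sim N(0,1)$ and set $\omega_i'=\omega_i+(\gamma_i'-\gamma_i)u_i$. Given all pairs $(g_i,\gamma_i)$, which determine $a$, the $\omega_i'$ are independent standard Gaussian vectors. Therefore

$$Z'=\frac{\sum_ia_i\omega_i'}{\sqrt d\,\|a\|}$$

has the stated law and is independent of $a$. If $a=0$, take $Z'=\omega_1'/\sqrt d$. Finally,

$$\hat g-\nu Z'=\frac1m\sum_i\gamma_i(\gamma_i-\gamma_i')g_i.$$

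The summands are independent, with mean $g$ and second moment at most $4S^2$. ∎

### A.2 Useful Properties of Weight Sequences

Log-convexity gives, for $a,b,n\ge1$,

$$\bar M_a\bar M_b\le M_1\bar M_{a+b-1},\qquad \bar M_{n-1}\le\bar M_n/M_1.\tag{5}$$

We use Faà di Bruno's formula in the form

$$\frac{(\psi\circ Y)^{(n)}}{n!}=\sum_{i=1}^n\ \sum_{\substack{n_1+\dots+n_i=n\\ n_1,\dots,n_i\ge1}}\frac{D^i\psi(Y)}{i!}\Big[\frac{Y^{(n_1)}}{n_1!},\dots,\frac{Y^{(n_i)}}{n_i!}\Big].\tag{6}$$

**Lemma 3.** *If $\|D^i\psi\|\le BM_i$ and $\|Y^{(i)}\|\le A^iM_i$ for all $i\ge1$, then $\|(\psi\circ Y)^{(n)}\|\le B(A(1+M_1))^nM_n$ for all $n\ge1$.*

*Proof.* Applying (5) $i$ times gives $\bar M_i\bar M_{n_1}\cdots\bar M_{n_i}\le M_1^i\bar M_n$. The inner sum in (6) has $\binom{n-1}{i-1}$ terms, and $\sum_i\binom{n-1}{i-1}M_1^i\le(1+M_1)^n$. ∎

**Lemma 4.** *Suppose $\sum M_{j-1}/M_j=\infty$, and let $A,\delta>0$. There are an integer $k\ge1$ and numbers $C_2>0$ and $\theta_0\in(0,1/(2k)]$ with the following property. For each $\theta\in(0,\theta_0]$, there are weights with $\sum_{i=0}^k|w_i|\le C_2\theta^{-k}$ such that*

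$$\Big\|\phi(1)-\sum_{i=0}^kw_i\phi(i\theta)\Big\|\le\delta$$

*for every smooth curve $\phi$ on $[0,1]$, in any Euclidean space, that satisfies $\|\phi^{(n)}\|\le A^{n+1}M_n$ for all $n\ge0$.*

*Proof.* By testing against unit vectors, it suffices to treat scalar $\phi$. The admissible functions form the unit ball of the norm $\sup_{n,t}|\phi^{(n)}(t)|/(A^{n+1}M_n)$.

For some $k\ge1$, every admissible $\phi$ with $\phi(0)=\dots=\phi^{(k)}(0)=0$ satisfies $|\phi(1)|\le\delta/2$. Otherwise, the Arzelà–Ascoli theorem and a diagonal argument give an admissible limit that is flat at $0$ and nonzero at $1$, contradicting (F1).

Evaluation at $1$ thus has norm at most $\delta/2$ on the subspace where these $k+1$ derivatives vanish. Extend it to the whole space with the same norm by the Hahn–Banach theorem. The difference between evaluation at $1$ and this extension vanishes on the subspace, so it has the form $\sum_{n\le k}c_n\phi^{(n)}(0)$. Hence every admissible $\phi$ satisfies

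$$\Big|\phi(1)-\sum_{n\le k}c_n\phi^{(n)}(0)\Big|\le\delta/2.$$

Replace $\phi^{(n)}(0)$ by its $n$-th forward difference quotient with step $\theta$. This quotient has error at most $n\theta A^{n+2}M_{n+1}$, and its coefficients have absolute sum $2^n\theta^{-n}$. Taking $\theta_0$ small completes the proof. ∎

**Lemma 5.** *Suppose $\sum M_{j-1}/M_j<\infty$, and let $R>0$. There is $C=C(M,R)$ such that, in every dimension, some smooth radial function $\Psi$ satisfies $\Psi(0)=1$, $\Psi(y)=0$ for $\|y\|\ge R/4$, $|\Psi|\le C$, and $\|D^n\Psi\|\le CM_{n-1}$ for all $n\ge1$.*

*Proof.* Let $B=2(1+R)(1+1/M_1)$ and $\rho=(2B)^{-2}$. In (F2), take

$$a_0=a_1=a,\qquad a_i=\min\Big\{a,\frac{2M_{i-2}}{\rho M_{i-1}}\Big\}\quad(i\ge2).$$

This sequence is nonincreasing, and its sum is at most $R^2/16$ for small $a$. The minimum equals $a$ only finitely often. Translating and normalizing $u$ gives a bounded function $\psi$ with $\psi(0)=1$, $\psi=0$ on $[R^2/16,\infty)$, and $|\psi^{(i)}|\le C\rho^iM_{i-1}$ for $i\ge1$.

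Put $\Psi(y)=\psi(\|y\|^2)$. For $\|y\|\le R/4$ and $\|v\|=1$, apply (6) to $Y(t)=\|y+tv\|^2$ at $t=0$. There are at most $2^n$ terms, and only those with $i\ge n/2$ are nonzero. By (5), each is at most

$$C\rho^{n/2}(1+R)^n(1+1/M_1)^n\bar M_{n-1}.$$

Thus $|D^n\Psi(y)[v,\dots,v]|\le Cn(B\sqrt\rho)^nM_{n-1}\le CM_{n-1}$. By Banach's theorem, a symmetric multilinear form on Euclidean space attains its norm on the diagonal. ∎

## B Proof of Theorem 1

### B.1 Proof of Part (a)

Put $\delta=\epsilon/20$ and $J=\lceil\kappa\log(1+\kappa\bar G/\delta)\rceil$.

**Step 1.** *We construct a regular curve that ends near $\nabla\Phi(x)$.*

For $t\in[0,1]$, let $\Gamma_t(y)=y+tg(y)/\ell$. Its Jacobian is symmetric with eigenvalues in $[1-t,1-t/\kappa]$. So $\Gamma_t$ is nonexpansive, and $\|\Gamma_t(y)\|\le\|y\|+\bar G/\ell$. For independent $Z_j\sim N(0,I/d_2)$, define

$$Y_0(t)=0,\qquad Y_{j+1}(t)=\Gamma_t(Y_j(t))+(1-t)Z_j.$$

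Let $\mathcal B=\{\max_{j<J}\|Z_j\|\le2\}$, which has probability at least $(3/4)^J$. Set

$$\phi(t)=\mathbb E[h(Y_J(t))\mid\mathcal B].$$

At $t=1$ the process is exact gradient ascent, so (4) gives

$$\|\phi(1)-\nabla\Phi(x)\|\le\kappa\bar G(1-1/\kappa)^J\le\delta.\tag{7}$$

On $\mathcal B$, the vectors $Y_j$, $g(Y_j)$ and $h(Y_j)$ are bounded by constants. We claim that $\|Y_j^{(n)}\|\le A_j^nM_n$ for all $n\ge1$, with constants $A_j$. This is clear for $j=0$.

Suppose it holds for $j$. Lemma 3, with $B=\max\{1,\ell/M_1\}$, bounds the derivatives of $g\circ Y_j$. Moreover,

$$(t\,g(Y_j))^{(n)}=t(g\circ Y_j)^{(n)}+n(g\circ Y_j)^{(n-1)},$$

and $nM_{n-1}\le M_n/M_1$ by (5). The term $(1-t)Z_j$ contributes at most 2 to the first derivative and nothing to the others. This proves the claim for $j+1$.

Applying Lemma 3 to $h\circ Y_J$ and averaging, we obtain a constant $A$ with

$$\|\phi^{(n)}(t)\|\le A^{n+1}M_n\qquad(n\ge0,\ t\in[0,1]).\tag{8}$$

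Next, $h(Y_J(t))$ is $\ell\sqrt J$-Lipschitz in $(Z_0,\dots,Z_{J-1})$. Applying (F3) to each coordinate bounds its total variance by $J\ell^2d_1/d_2$. By Cauchy–Schwarz, $\|\phi(t)-\mathbb Eh(Y_J(t))\|^2$ is at most this variance divided by $\mathbb P(\mathcal B)$. Hence

$$\mathbb E\|h(Y_J(t))-\phi(t)\|^2=\mathcal O(d_1/d_2).\tag{9}$$

**Step 2.** *We show that for every constant $\eta>0$ there is a constant $C_1\ge1$ such that, if $t\le1/2$ and $C_1t^2d_2\le m\le d_2$, then*

$$\mathbb P\Big(\|v(t)-\phi(t)\|>C_1\sqrt{d_1/m}\Big)\le\eta.\tag{10}$$

Since $t^2d_2\le m$ and $\rho_j\le1$, Lemma 2(i) gives

$$\mathbb E\|y_{j+1}\|^2\le\mathbb E(\|y_j\|+\bar G/\ell)^2+\frac3{\ell^2}\mathbb E\big[(\bar G+\ell\|y_j\|)^2+\sigma^2\big]+1.$$

So $\mathbb E\|\nabla F(x,y_j;\xi)\|^2\le S^2$ for all $j\le J$, where $\xi$ is a fresh sample and the constant $S$ does not depend on $C_1$.

Apply Lemma 2(ii) conditionally at each step, and define

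$$s_j=\max\{1-t,\ t\nu_j/\ell\},\qquad Z_j=\frac{(t\nu_j/\ell)Z_j'+\rho_jZ_j''}{s_j}.$$

We have $(t\nu_j/\ell)^2+\rho_j^2=s_j^2$. Given $\nu_j$ and all earlier steps, $Z_j$ therefore has law $N(0,I/d_2)$. The $Z_j$ are thus independent, and we use them to drive $Y_j(t)$. The actual iterates satisfy

$$y_{j+1}=\Gamma_t(y_j)+s_jZ_j+te_j/\ell.$$

By Lemma 2(i) and Markov's inequality,

$$\mathbb P(s_j\ne1-t)\le\mathbb P(t\nu_j/\ell>1/2)\le\frac{4S^2}{C_1\ell^2}.$$

If $s_j=1-t$ for all $j$, nonexpansiveness gives $\|y_J-Y_J(t)\|\le\sum_j\|e_j\|/\ell$. In that case,

$$\|v(t)-\phi(t)\|\le\|\hat h_m(y_J)-h(y_J)\|+\sum_j\|e_j\|+\|h(Y_J(t))-\phi(t)\|.$$

By Lemma 2, (9) and $m\le d_2$, the right side has expectation $\mathcal O(\sqrt{d_1/m})$, uniformly in $C_1$. Markov's inequality and a union bound give (10) for large $C_1$.

**Step 3.** *We extrapolate.*

Apply Lemma 4 with the constant $A$ from (8). Put $\eta=\delta/(4\kappa\bar G(k+1))$ and

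$$\theta=C_3(d_1/d_2)^{1/(2k+2)},\qquad C_3^{k+1}=C_1C_2/\delta,\qquad m=\lceil C_1k^2\theta^2d_2\rceil.$$

By padding, we may assume that $\theta\le\theta_0$ and $m\le d_2$. By (10), with probability at least $1-(k+1)\eta$,

$$\sum_i|w_i|\,\|v(i\theta)-\phi(i\theta)\|\le C_1C_2\theta^{-k-1}\sqrt{d_1/d_2}=\delta.$$

On this event, (7) and Lemma 4 bound the error by $3\delta$. By (4), the final projection does not increase the error, and it always leaves an error of at most $4\kappa\bar G$. The expected error is therefore at most $4\delta=\epsilon/5$, and Lemma 1 applies. The number of queries is

$$2T(k+1)(J+1)m=\mathcal O\big(d_1^{1/(k+1)}d_2^{1-1/(k+1)}\big).\qquad∎$$

### B.2 Proof of Part (b)

Let $R=G/\ell$, take $\Psi$ from Lemma 5, and draw $b\sim N(0,R^2I/d_2)$. Write $x_1$ for the first coordinate of $x$. For $s\in\{-1,0,1\}$, define the noiseless instance

$$f_s(x,y)=\frac\ell8\|x\|^2-\frac\ell8\|y\|^2+\frac\ell4\langle b,y\rangle+sc\sin(x_1)\Psi(y-b).$$

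For $j\ge2$, Lemma 5 and (5) give

$$\|D_y^j\nabla f_s\|\le cC(M_{j-1}+M_j)\le cC(1+1/M_1)M_j.$$

Choose $c\in(0,\Delta]$ so that this is at most $M_j$ and the Hessian of the last term of $f_s$ has norm at most $\ell/8$. Then $f_s$ is $\ell$-smooth and $\ell/8$-strongly concave in $y$.

Since $\nabla\Psi(0)=0$, we have $y^*(x)=b$ and

$$\Phi_s(x)=\frac\ell8\|x\|^2+\frac\ell8\|b\|^2+sc\sin x_1.$$

Hence $f_s\in\mathcal F_M$ whenever $R/4<\|b\|\le4R$. This event has probability tending to one as $d_2\to\infty$.

Let $\epsilon\le\epsilon_0=\min\{\ell/40,c/20\}$. If $\|\nabla\Phi_s(x)\|\le10\epsilon$ for both $s=\pm1$, then $|x_1|\le1$ and $|\cos x_1|\le1/2$, which is impossible.

Run an algorithm with at most $d_2/2$ queries on $f_0$. Each answer is one linear measurement of $b$. Given the seed and the earlier answers, $b$ retains its centered Gaussian law on a subspace of dimension at least $d_2/2$. Among balls of a given radius, the centered one has the largest Gaussian measure. So the next query lies within $R/4$ of $b$ with probability at most

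$$\mathbb P\big(\chi^2_{\lceil d_2/2\rceil}\le d_2/16\big)=e^{-\Omega(d_2)}.$$

By a union bound, the runs on $f_{-1}$, $f_0$ and $f_1$ coincide with probability $1-o(1)$.

A correct algorithm achieves $\|\nabla\Phi_s(\hat x)\|\le10\epsilon$ with probability at least $0.9$ on each valid instance. Its common output would then satisfy this bound for both signs with probability at least $0.8-o(1)$, a contradiction. ∎

The same estimate shows that approximating $y^*$ within $R/4$ takes $\Omega(d_2)$ queries for the quadratic $f_0$, as claimed in the introduction.

## C Proof of Theorem 2

Write $g(y)=g(0)-Hy$ and $h(y)=h(0)+By$. Here $\mu I\preceq H\preceq\ell I$, $\|B\|\le\ell$ and $\|B\|_F^2\le d_1\ell^2$. The hypothesis on $d_2$ gives $m\le d_2$, so $q\triangleq4d_2/m\ge4$.

**Step 1.** *We bound the bias.* Unbiasedness gives $\mathbb Ey_k-y^*=-\prod_j(I-\beta_jH)y^*$. The numbers $\beta_j^{-1}$ are the Chebyshev nodes of $[\mu,\ell]$, so the product has norm at most

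$$2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\le2e^{-k/\sqrt\kappa}.$$

By (4), $\|h(\mathbb Ey_k)-\nabla\Phi(x)\|\le2\kappa Se^{-k/\sqrt\kappa}\le\epsilon/15$.

**Step 2.** *We bound the fluctuation seen by $h$.* Put $n_j=\hat g_m(y_{j-1})-g(y_{j-1})$ and $S_j^2=\mathbb E\|g(y_j)\|^2+\sigma^2$. The $n_j$ are martingale differences, and Lemma 2(i) gives $\mathbb E[n_jn_j^\top]\preceq3S_{j-1}^2I/m$. We have

$$g(y_j)=(I-\beta_jH)g(y_{j-1})-\beta_jHn_j.$$

Both $I-\beta_jH$ and $\beta_jH$ have norm at most $\kappa$. Thus $S_j^2\le\kappa^2(1+3d_2/m)S_{j-1}^2\le q\kappa^2S_{j-1}^2$, and $S_0\le S$.

Since $y_k-\mathbb Ey_k=\sum_j\beta_j\prod_{i>j}(I-\beta_iH)n_j$, orthogonality of the increments gives

$$\mathbb E\|B(y_k-\mathbb Ey_k)\|^2\le\frac{3d_1\kappa^{2k}S^2}m\sum_{j=1}^kq^{j-1}\le S^2\frac{d_1}{d_2}(q\kappa^2)^k\le S^2\Big(\frac4{30}\Big)^k.$$

This is at most $S^2e^{-2k}\le(\epsilon/30)^2$.

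**Step 3.** *We bound the final estimation error.* The first two steps and (4) give

$$\mathbb E\|h(y_k)\|^2+\sigma^2\le(2\kappa\bar G+\epsilon)^2+\sigma^2\le4\kappa^2S^2.$$

By Lemma 2(i),

$$\mathbb E\|\hat h_{m'}(y_k)-h(y_k)\|^2\le12\kappa^2S^2d_1/m'\le(\epsilon/10)^2.$$

The three errors sum to $\epsilon/5$. Lemma 1 and padding complete the proof. ∎

## D Proof of Theorem 3

### D.1 Proof of a Supporting Lemma

**Lemma 6.** *Let $W,W'\in\mathbb R^{n\times N}$ be independent standard Gaussian matrices. Let $(X_t)$ be a fixed family of at most $m$ Frobenius-orthonormal $n\times n$ matrices. For $N\le u\le m$,*

$$\mathbb P\Big(\sum_t\langle X_t,WW'^\top\rangle^2>170mu\Big)\le3e^{-u}.$$

*Proof.* The sum equals $\|\mathcal LW\|^2$, where $\mathcal LW=(\langle X_tW',W\rangle)_t$.

As a function of $W'$, the norm $\|\mathcal L\|_F$ is $\sqrt m$-Lipschitz and has mean square at most $mN$. By (F3), $\|\mathcal L\|_F\le(1+\sqrt2)\sqrt{mu}$ except with probability $e^{-u}$.

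For a unit vector $a$, the norm $\|\mathcal L^*a\|=\|(\sum_ta_tX_t)W'\|_F$ is 1-Lipschitz in $W'$ and has mean at most $\sqrt N$. A $\frac12$-net of size at most $5^m$ gives, except with probability $e^{-u}$,

$$\|\mathcal L\|\le2\big(\sqrt N+\sqrt{2u+2m\log5}\big)\le7\sqrt m.$$

Given $W'$, (F3) yields $\|\mathcal LW\|\le\|\mathcal L\|_F+\sqrt{2u}\|\mathcal L\|$ except with probability $e^{-u}$. On the three events together, $\|\mathcal LW\|\le13\sqrt{mu}$. ∎

### D.2 Proof of the Theorem

Put $N=d_1$ and $K=2r$. By padding, we may assume that $d_2=Kn$, and we write $y=(y_1,\dots,y_K)$ with $y_j\in\mathbb R^n$. We will choose a small constant $\lambda\in(0,1]$, then a small constant $c_1\in(0,1]$, and finally take $n/N$ sufficiently large.

**Step 1.** *We construct the instance.*

Draw independent standard Gaussian matrices $W_1,\dots,W_K\in\mathbb R^{n\times N}$ and a uniform vector $s\in\{\pm1\}^N$. Put $e=\mathbf 1/\sqrt N$ and $\bar s=s/\sqrt N$. Let $\Sigma_r=\operatorname{diag}(s)$, and let $\Sigma_j=I$ for $j\ne r$. Define the signals

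$$\Theta_0=\tfrac15W_1e,\qquad\Theta_j=\frac{W_j\Sigma_jW_{j+1}^\top}{\lambda\sqrt n}\quad(0<j<K),\qquad\Theta_K=\tfrac15W_K.$$

The $j$-th *link* is $D_j=\Theta_j+\Xi_j$, where the $\Xi_j$ have independent standard Gaussian entries. Put $b=D_0/\sqrt n$, $B_j=\lambda D_j/\sqrt n$, $A=D_K/\sqrt n$ and $\beta=\ell/8-\mu$. The instance is

$$f(x,y)=\frac\ell8\|x\|^2+\alpha_1b^\top y_1+\alpha_2y_K^\top Ax-\frac\ell8\|y\|^2+\beta\sum_{j=1}^{K-1}y_j^\top B_jy_{j+1}.$$

To choose $\alpha_1$ and $\alpha_2$, let $\mathsf T$ be the $K\times K$ tridiagonal matrix with diagonal $\ell/4$ and off-diagonal $-\beta$. Define $\varphi>0$ by $\cosh\varphi=(1-8/\kappa)^{-1}$. Since $\kappa\ge16$, we have $\varphi\le6/\sqrt\kappa$ and $\sinh\varphi\ge4/\sqrt\kappa$. The determinant recurrence for $\mathsf T$ gives

$$\zeta\triangleq(\mathsf T^{-1})_{K1}=\frac{\sinh\varphi}{\beta\sinh((K+1)\varphi)}\ge\frac{64}{\ell\sqrt\kappa}e^{-6(K+1)/\sqrt\kappa}.$$

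Set $\alpha_2=\sqrt{\ell\mu}/16$ and $\alpha_1=2500\epsilon/(\alpha_2\zeta)$. Condition (3) ensures that $\alpha_1\le G/2$.

**Step 2.** *We show that a successful output is correlated with $s$.*

Let $H=-\nabla^2_{yy}f$ and $V_j=W_j/\sqrt n$, and let $\bar V_j$ be the orthonormal polar factor of $V_j$. By (F4), with probability tending to one as $n/N\to\infty$,

$$\|V_j-\bar V_j\|\le\lambda\ \ (1\le j\le K),\qquad\|\Xi_j\|\le3\sqrt n\ \ (0<j<K),\qquad\|b\|,\|A\|\le2.$$

Let $\bar H$ be obtained from $H$ by replacing each $B_j$ with $\bar V_j\Sigma_j\bar V_{j+1}^\top$. Its spectrum lies in $[2\mu,\ell/2-2\mu]$, and $\|H-\bar H\|\le2\ell\lambda$. For small $\lambda$, we thus have $\mu I\preceq H\preceq\frac\ell2I$.

Put $U_j=\bar V_j$ for $j\le r$ and $U_j=\bar V_j\Sigma_r$ for $j>r$. The upper off-diagonal blocks of $\bar H$ are $-\beta U_jU_{j+1}^\top$. Hence $\bar H^{-1}$ maps $(U_1e,0,\dots,0)$ to $((\mathsf T^{-1})_{j1}U_je)_j$, and

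$$\bar V_K^\top(\bar H^{-1})_{K1}\bar V_1e=\zeta\bar s.$$

With $R=(H^{-1})_{K1}$, we have

$$A^\top Rb=\frac1{25}V_K^\top RV_1e+\frac{V_K^\top R\,\Xi_0}{5\sqrt n}+\frac{\Xi_K^\top Rb}{\sqrt n}.$$

The first term is $\zeta\bar s/25+\mathcal O(\lambda)$. Averaging over $\Xi_0$ and $\Xi_K$ respectively, each of the other two has mean square at most $4N/(n\mu^2)$. So for small $\lambda$ and large $n/N$, with probability at least $0.99$, all the preceding bounds hold and

$$\|A^\top Rb-\zeta\bar s/25\|\le\zeta/250.$$

On this event,

$$\nabla\Phi(x)=\frac\ell4x+\alpha_2^2A^\top(H^{-1})_{KK}Ax+\alpha_1\alpha_2A^\top Rb=\frac\ell4(I+P)x+100\epsilon\,\bar s+z,$$

where $0\preceq P\preceq I/16$ and $\|z\|\le10\epsilon$. The instance belongs to $\mathcal F_{\rm quad}$, because

$$\|\nabla^2f\|\le\ell/2+2\alpha_2\le\ell,\qquad\|\nabla f(0,0)\|\le2\alpha_1\le G,\qquad\Phi(0)-\min\Phi\le2(110\epsilon)^2/\ell\le\Delta.$$

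If $\|\nabla\Phi(x)\|\le10\epsilon$, then $w=\ell x/4$ satisfies $\|w\|\le120\epsilon$ and $\|w+100\epsilon\bar s\|\le28\epsilon$. In particular, $\langle w,\bar s\rangle\le-72\epsilon$. By Markov's inequality, a correct algorithm must therefore satisfy

$$\mathbb P(E_*)\ge0.99\cdot0.9>0.89,\qquad E_*=\big\{\hat x\ne0,\ \langle\hat x,\bar s\rangle\le-\tfrac12\|\hat x\|\big\}.\tag{11}$$

**Step 3.** *We reduce queries to Gaussian measurements and change the measure.*

Let $m=\lfloor c_1n(N/n)^{1/(r+1)}\rfloor$, and suppose the algorithm makes at most $m/(K+1)$ queries. A function value is determined by one linear measurement of each link. After Gram–Schmidt orthogonalization, and adding unused measurements if necessary, the algorithm makes exactly $m\le n$ adaptive measurements

$$a_t=\langle X_t,D_{j_t}\rangle,$$

with the $X_t$ orthonormal within each link. Given $(W,s)$, the seed and the earlier answers, $a_t$ has law $N(\theta_t,1)$, where $\theta_t=\langle X_t,\Theta_{j_t}\rangle$.

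Call $\min\{j,K-j\}$ the *depth* of link $j$. For $0\le i\le r$, let $\mathcal E_i$ be the sum of $\theta_t^2$ over all measurements of depth at least $i$. Let $\mathbb P_i$ be the joint law of $(W,s)$, the seed and the answers when those measurements return $N(0,1)$ instead. We claim that, for every event $E$ and every $u>0$,

$$\mathbb P(E,\ \mathcal E_i\le u)\le e^{u/2}\,\mathbb P_i(E)^{1/2},\qquad\mathbb P(\mathcal E_i>u)\le e^{u/2}\,\mathbb P_i(\mathcal E_i>u)^{1/2}.\tag{12}$$

To see this, put $\tilde\theta_t=\theta_t$ if measurement $t$ has depth at least $i$ and the partial sum of $\mathcal E_i$ through time $t$ is at most $u$. Otherwise put $\tilde\theta_t=0$. Given $(W,s)$, this sequence is predictable, and $\sum_t\tilde\theta_t^2\le u$.

The variable $\exp(\sum_t\tilde\theta_ta_t-\frac12\sum_t\tilde\theta_t^2)$ is the density, with respect to $\mathbb P_i$, of a law $\tilde{\mathbb P}$. Its second moment under $\mathbb P_i$ is at most $e^u$. The laws $\tilde{\mathbb P}$ and $\mathbb P$ agree until the partial sum first exceeds $u$, so they give the same probability to both events on the left in (12). Cauchy–Schwarz proves the claim.

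**Step 4.** *We show that little signal is collected at the middle link.*

Put $\vartheta=680Km/(\lambda^2n)$, which is at most 1 for small $c_1$.

Under $\mathbb P_0$, the transcript is independent of $(W,s)$. Given the transcript, the two end links contribute $\frac1{25}$ times a chi-squared variable with at most $m$ degrees of freedom. By (F3), this is at most $m/4$ except with probability $e^{-m}$. By Lemma 6, the other links contribute at most $\vartheta m/4$ except with probability $3(K-1)e^{-m}$. Hence

$$\mathbb P_0(\mathcal E_0>m/2)\le3Ke^{-m}.\tag{13}$$

Now let $0\le i<r$. Under $\mathbb P_i$, the transcript depends on $(W,s)$ only through $W_1,\dots,W_i$ and $W_{K-i+1},\dots,W_K$. Links of depth at least $i+1$ involve only $s$ and $W_{i+1},\dots,W_{K-i}$. Conditioning on the transcript and applying Lemma 6 gives

$$\mathbb P_i(\mathcal E_{i+1}>\vartheta u/2)\le3Ke^{-u}\qquad(N\le u\le m).\tag{14}$$

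Choose $C_*\ge1$ with $(r+1)\sqrt{3K}e^{-C_*/4}\le0.01$, and put $u_i=\max\{\vartheta^im,C_*N\}$. For large $n/N$ we have $m\ge C_*N$, so $u_0=m$. Combining (12)–(14) yields

$$\mathbb P(\mathcal E_0>u_0/2)\le\sqrt{3K}e^{-u_0/4},\qquad\mathbb P(\mathcal E_i\le u_i/2,\ \mathcal E_{i+1}>\vartheta u_i/2)\le\sqrt{3K}e^{-u_i/4}.$$

Since $\vartheta u_i\le u_{i+1}$, a union bound shows that, with probability at least $0.99$,

$$\mathcal E_r\le\tfrac12\max\{\vartheta^rm,\ \vartheta C_*N\}\le N/100.$$

The last inequality holds for small $c_1$, because $\vartheta\le680Kc_1/\lambda^2$ and $\vartheta^rm\le(680K/\lambda^2)^rc_1^{r+1}N$.

Finally, under $\mathbb P_r$ the output is independent of $s$. Symmetry and Hoeffding's inequality give $\mathbb P_r(E_*)\le\min\{\frac12,e^{-N/8}\}$. By (12),

$$\mathbb P(E_*)\le0.01+\big(e^{N/100}\min\{\tfrac12,e^{-N/8}\}\big)^{1/2}\le0.74,$$

which contradicts (11). Therefore

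$$\mathsf Q(\mathcal F_{\rm quad})>\frac m{K+1}=\Omega\big(d_1^{1/(r+1)}d_2^{1-1/(r+1)}\big).\qquad∎$$
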